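# The Price of Exact-Rank Factorization in Variance-Reduced Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that variance reduction gives no worst-case speedup for recovering a matrix of fixed rank $r$ from the chain-rule gradients of its rank-$r$ factors. Consider an average of $n$ losses that are convex on low-rank matrices, with restricted condition number $Q$. Even from an arbitrarily good initial estimator, every randomized algorithm needs $\Omega(n\sqrt Q\log(1/\epsilon))$ such gradients, which is the cost of accelerated full-gradient descent. One extra column in the factors lowers the complexity to $\widetilde O(n+\sqrt{nQ})$. That column supplies the mixed products used in the semi-stochastic gradient of Wang, Zhang and Gu (2017), so their departure from the chain rule is necessary for speed. We also determine, up to logarithmic factors, how this barrier depends on the rank and on the heterogeneity of the components. The lower bound already holds for rank-one least squares with a common design.

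## 1 Introduction

Low-rank matrix recovery asks for an unknown rank-$r$ matrix $X^*$, given a loss $\mathcal L_N=\frac1n\sum_{i=1}^n\mathcal L_i$ built from $n$ batches of observations. Two techniques are widely used at scale. One is to write $X=UV^\top$ with factors of $r$ columns. The other is stochastic variance reduction. For convex sums with condition number $Q$, it lowers the number of component gradients per digit of accuracy from $n\sqrt Q$ to $n+\sqrt{nQ}$.

Wang, Zhang and Gu (2017), henceforth WZG, combined the two under restricted strong convexity and smoothness. Given a snapshot $\widetilde X=\widetilde U\widetilde V^\top$, they estimate the gradient in $U$ by

$$\big(\nabla\mathcal L_i(UV^\top)-\nabla\mathcal L_i(\widetilde X)+\nabla\mathcal L_N(\widetilde X)\big)V. \tag{1.1}$$

The chain rule would multiply the last two terms by $\widetilde V$. The product $\nabla\mathcal L_i(\widetilde X)V$ mixes two iterates and is not a gradient of the factored loss. WZG describe this change as essential for the optimal statistical rate. Indeed, the chain-rule analysis of Zhang, Wang and Gu (2017) has an additional error term that depends on the batch size.

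This leaves open whether a better algorithm could obtain the guarantees of WZG from chain-rule gradients alone. We show that it can obtain their statistical accuracy, at least locally, but that it cannot obtain their speed.

### 1.1 Our Contributions

- **A lower bound for chain-rule methods.** For fixed $r$, the complexity with $r$-column factor gradients is $\Theta(n\sqrt Q\log(1/\epsilon))$. The lower bound allows arbitrary queries, memory, preconditioning and randomization. On the hard instances, the estimator (1.1) has zero variance.

- **A threshold at one extra column.** With $r+1$ columns, $\widetilde O(n+\sqrt{nQ})$ gradients suffice for fixed $r$. At $Q=n$, the two costs are $n^{3/2}$ and $n$, up to logarithms.

- **Sharp dependence on rank and heterogeneity.** Let $H$ measure the size of the component gradients at $X^*$. In the range of Corollary 4.7, the $r$-column complexity is
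$$\widetilde\Theta\Big(\min\big\{n^{3/4}\sqrt H,\ n\sqrt Q/r^{1/4}\big\}\Big).$$
The convex finite-sum rate does not depend on $H$ at all.

### 1.2 Organization and Notation

Section 2 reviews related work. Section 3 describes the oracle, the hard instances and the matching algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The appendices contain the remaining proofs.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. The Bregman divergence of $g$ is $D_g(X,Y)=g(X)-g(Y)-\langle\nabla g(Y),X-Y\rangle$. We split $X\in\mathbb R^{d\times d}$ into blocks $X_{11},X_{12},X_{21},X_{22}$, with $X_{11}\in\mathbb R^{r\times r}$. When $X_{11}$ is invertible, let

$$\Gamma(X)=X_{21}X_{11}^{-1}X_{12},\qquad S(X)=X_{22}-\Gamma(X).$$

Then $X$ has rank $r$ if and only if $S(X)=0$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in $n,Q,d,1/\epsilon$, and in $H$ when it appears in the bound.

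## 2 Related Work

### 2.1 Nonconvex Low-Rank Matrix Recovery

Factored gradient descent converges linearly from a good initial estimator (Tu et al., 2016). In our notation, the variance-reduced bound stated by WZG is $O((n+\kappa^2Q^2)\log(1/\epsilon))$, where $\kappa=\sigma_1(X^*)/\sigma_r(X^*)$. Riemannian variance reduction (Zhang, Reddi and Sra, 2016; Sato et al., 2017) uses only tangent gradients, so our lower bound covers it on the manifold of rank-$r$ matrices.

Extra columns are known to remove spurious local minima (R. Y. Zhang, 2022). The effect studied here is different, since it occurs where the objective is already strongly convex in local coordinates.

### 2.2 Finite-Sum Optimization and Its Lower Bounds

For convex components, the rate $n+\sqrt{nQ}$ is attainable (Lin et al., 2015; Frostig et al., 2015) and essentially optimal (Woodworth and Srebro, 2016). For nonconvex components, a factor $n^{3/4}$ appears (Garber et al., 2016; Allen-Zhu, 2018). Zhou and Gu (2019) proved it necessary for linear-span algorithms. Zhou (2026) proved it necessary for unrestricted algorithms that seek approximate local minima. These lower bounds choose their nonconvex components freely. Ours must arise by factoring well-conditioned losses that are convex on low-rank matrices.

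For a single matrix, randomized matrix-vector lower bounds are known for eigenvectors (Simchowitz et al., 2018) and linear systems (Braverman et al., 2020; Dereziński et al., 2026). Lemma 5.1 uses the Gaussian conditioning technique of Simchowitz et al.

The idea of convexifying a function by adding minors is classical in the calculus of variations (Terpstra, 1939; Ball, 1977). To our knowledge, no oracle separation between factors of width $r$ and $r+1$ was previously known.

## 3 Methodology

### 3.1 Factor Oracles

**Definition 3.1.** A *width-$k$ call* specifies $i\in[n]$ and $U,V\in\mathbb R^{d\times k}$. It returns the value and gradient of $(U,V)\mapsto\mathcal L_i(UV^\top)$, namely

$$\mathcal L_i(UV^\top),\qquad \nabla\mathcal L_i(UV^\top)V,\qquad \nabla\mathcal L_i(UV^\top)^\top U.$$

Chain-rule methods use width $r$, and known regularizers cost nothing. A spare column gives mixed products: the call at $([\widetilde U,0],[\widetilde V,v])$ returns $\nabla\mathcal L_i(\widetilde U\widetilde V^\top)v$ for any vector $v$. Products with the transpose are obtained symmetrically.

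### 3.2 The Hard Instances

We start from a linear system whose matrix is spread over the $n$ components. We then add a common term that makes the losses well conditioned, but whose dependence on that matrix disappears at rank at most $r$. Width-$r$ calls learn nothing from this term.

Let $d=r+p$. Let $W_1,\dots,W_n$ be independent $p\times p$ GOE matrices. Thus they are symmetric, with independent centered Gaussian entries of variance $1/p$ above the diagonal and $2/p$ on it. Then $W=n^{-1/2}\sum_iW_i$ is also GOE. Fix a unit vector $u\in\mathbb R^p$. For $\xi\in(0,1/4]$ and $\rho>0$, put

$$\theta=1-\xi,\quad z=\theta+\frac1\theta,\quad \alpha=\frac{\theta^2}{1-\theta^2},\quad \tau=\frac{\rho}{2\sqrt\alpha},\quad x=(zI-W)^{-1}u. \tag{3.1}$$

Note that $2+\xi^2\le z\le2.1$ and $\alpha>1$.

Let $X^0=\operatorname{diag}(I_r,0)$. Let $\chi$ be a fixed smooth function of $\|X-X^0\|_F^2$ that equals $1$ when $\|X-X^0\|_F\le1/4$ and $0$ when $\|X-X^0\|_F\ge1/2$. With $e_1$ the first basis vector of $\mathbb R^r$, define

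$$
\begin{aligned}
J&=\begin{bmatrix}\tau^2(z\alpha-\theta)e_1e_1^\top&\tau e_1u^\top\\ \tau ue_1^\top&0\end{bmatrix},\\
\phi(X)&=\tfrac12\|X_{11}-I\|_F^2+\tfrac z2\big(\|X_{12}\|_F^2+\|X_{21}\|_F^2\big)+\tfrac12\|X_{22}\|_F^2-\langle J,X\rangle,\\
\psi(X)&=K\big(\|X-X^0\|_F-\rho_0\big)_+^2,\\
\omega(X)&=\chi(X)\big[\langle W,S(X)\rangle+\tfrac12\|S(X)\|_F^2-\tfrac12\|X_{22}\|_F^2\big].
\end{aligned}
$$

Here $\omega=0$ wherever $\chi=0$. The parameters $K\asymp\sqrt r$ and $\rho_0\asymp\xi^2$ are fixed in Lemma 5.2. The components are

$$\mathcal L_i(X)=\phi(X)+\psi(X)+\omega(X)-\sqrt n\,\langle W_i,X_{22}\rangle. \tag{3.2}$$

### 3.3 A Matching Algorithm

Now consider a general instance with a rank-$r$ initial estimator $X^0$ within distance $\rho$ of $X^*$. Rotate and rescale so that $X^0=\operatorname{diag}(\Sigma,0)$, $\sigma_r(\Sigma)=1$, and the restricted strong convexity parameter is $1$.

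Use the coordinates $w=(X_{11},X_{12},X_{21})$. Let $\Phi(w)$ be the rank-$r$ matrix with these blocks and $X_{22}=\Gamma(X)$. Let $\mathbb B$ be the closed ball of radius $\rho$ around the coordinates $w^0$ of $X^0$. Given correction matrices $G_1,\dots,G_n$, set

$$f(w)=\mathcal L_N(\Phi(w)),\qquad h_i(w)=\mathcal L_i(\Phi(w))-\langle G_i,\Phi(w)\rangle.$$

We have $\Phi(w)=UV^\top$ with $U=[I;\,X_{21}X_{11}^{-1}]$ and $V^\top=[X_{11},X_{12}]$. Hence $\nabla f$ costs $n$ width-$r$ calls. Each $\nabla h_i$ costs one such call plus the products $G_iV$ and $G_i^\top U$.

Algorithm 1 runs projected SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014) inside an accelerated proximal point loop (Lin et al., 2015; Frostig et al., 2015). The corrections play the role of the mixed products in (1.1).

> **Algorithm 1** Accelerated Variance Reduction with Corrections
>
> **Input:** parameters $\lambda,\eta,m,T_0,T_1$. Set $y^0=w^0$.
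>
> **For** $l=1,\dots,T_0$:
>
> 1. Set $\widetilde w=w^0$, and repeat the following epoch $T_1$ times.
>    - Compute $\nabla f(\widetilde w)$ and set $v_0=\widetilde w$.
>    - For $t=0,\dots,m-1$, draw $i\in[n]$ uniformly and set
>    $$v_{t+1}=\mathcal P_{\mathbb B}\Big(v_t-\eta\big[\nabla h_i(v_t)-\nabla h_i(\widetilde w)+\nabla f(\widetilde w)+\lambda(v_t-y^{l-1})\big]\Big).$$
>    - Replace $\widetilde w$ by a uniformly chosen one of $v_0,\dots,v_{m-1}$.
> 2. Set $w^l=\widetilde w$ and $y^l=w^l+\frac{\sqrt{3\lambda}-1}{\sqrt{3\lambda}+1}(w^l-w^{l-1})$.
>
> **Output:** $\Phi(w^{T_0})$.

## 4 Main Theory

The losses are continuously differentiable, and $Q=L/\mu$.

**Condition 4.1** (Restricted Strong Convexity). For all $X,Y$ of rank at most $3r$, we have $D_{\mathcal L_N}(X,Y)\ge\frac\mu2\|X-Y\|_F^2$.

**Condition 4.2** (Restricted Convexity and Smoothness of the Components). For all $i$ and all $X,Y$ of rank at most $3r$, we have $0\le D_{\mathcal L_i}(X,Y)\le\frac L2\|X-Y\|_F^2$.

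**Condition 4.3** (Initialization and Noise). Both $X^0$ and $X^*$ have rank $r$. With $\sigma=\sigma_r(X^0)$ and a small absolute constant $c_0$,

$$\|X^0-X^*\|_F\le\rho\le c_0\sigma/Q,\qquad \epsilon_N:=\|\nabla\mathcal L_N(X^*)\|_2\le c_0\mu\sigma.$$

**Condition 4.4** (Heterogeneity). We have $\frac1n\sum_i\|\nabla\mathcal L_i(X^*)\|_2^2\le(H\mu\sigma)^2$.

Conditions 4.1 and 4.2 imply the curvature conditions of WZG. Their framework places no bound on heterogeneity, which corresponds to $H=\infty$.

An algorithm knows $X^0,\mu,L,H,\rho$ and $\epsilon\in(0,10^{-3}]$. On every instance satisfying these conditions, it must return with probability at least $2/3$ a matrix $\widehat X$ such that

$$\|\widehat X-X^*\|_F\le\epsilon\rho+2\sqrt{2r}\,\epsilon_N/\mu. \tag{4.1}$$

The last term is the usual statistical error. Let $\mathcal T_k$ be the least number of width-$k$ calls with which this is possible.

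### 4.1 Results for the Generic Setting

Define the effective condition number

$$\bar Q=\min\{Q/\sqrt r,\ H/\sqrt n\}.$$

**Theorem 4.5** (Lower Bound). If $\bar Q\ge C$ and $d\ge(nQ/\epsilon)^C$, then

$$\mathcal T_r\ge c\,n\sqrt{\bar Q}\,\log(1/\epsilon).$$

This holds for every admissible $\rho>0$. It holds even if $\epsilon_N=0$, $\kappa\le2$, and the components differ only by linear functions.

**Theorem 4.6** (Upper Bounds). The following bounds hold for all $\kappa$.

1. $\mathcal T_r=O(n\sqrt Q\log(1/\epsilon))$.
2. $\mathcal T_r=\widetilde O(n+\sqrt{nQ}+n^{3/4}\sqrt H)$.
3. If $n\ge r^2$, then $\mathcal T_r=\widetilde O(nr+n\sqrt Q/r^{1/4})$.
4. If $1\le j\le r\le n$, then $\mathcal T_{r+j}=\widetilde O(n+\sqrt{nQr/j})$.

Parts 1, 3 and 4 allow $H=\infty$. Comparing the two theorems gives the following.

**Corollary 4.7.** Let $d\ge(nQ/\epsilon)^C$.

- For fixed $r\le n$, $Q\ge C\sqrt r$ and $H=\infty$,
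$$\mathcal T_r=\Theta\big(n\sqrt Q\log(1/\epsilon)\big),\qquad \mathcal T_{r+1}=\widetilde O\big(n+\sqrt{nQ}\big).$$
- Uniformly over $n\ge r^2$, $Q\ge Cr^{5/2}$ and $H\ge C(\sqrt n+Q/\sqrt n)$,
$$\mathcal T_r=\widetilde\Theta\Big(\min\big\{n^{3/4}\sqrt H,\ n\sqrt Q/r^{1/4}\big\}\Big).$$

**Remark 4.8.** When the components differ by linear functions, (1.1) equals $\nabla\mathcal L_N(UV^\top)V$ for every $i$. So on the hard instances, the WZG estimator is exact after one snapshot. For $r=1$ and $Q=\sqrt n$, their stated bound is $O(n\log(1/\epsilon))$, while every chain-rule method needs $\Omega(n^{5/4}\log(1/\epsilon))$ calls.

**Remark 4.9.** Parts 1–3 of Theorem 4.6 reach the statistical error in (4.1) at width $r$. By part 2, width $r$ also attains the convex rate when $H\lesssim\sqrt n+Q/\sqrt n$. This includes the scaling $H\mu\sigma\lesssim\sqrt n\,\epsilon_N$ suggested by independent centered noise. The separation therefore concerns the generic framework with systematically different batches. We do not claim it for the i.i.d. models of WZG.

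### 4.2 Implications for Matrix Sensing

The losses (3.2) are not quadratic, and we establish their convexity only on low-rank matrices. The barrier does not depend on either feature.

**Theorem 4.10.** For $r=1$, Theorem 4.5 holds even if $\mathcal L_i(X)=\frac12\|\mathcal A(X)-y_i\|^2+\mathrm{const}_i$, where one injective linear map $\mathcal A$ is shared by all components.

## 5 Proof of the Main Theory

### 5.1 Proof of Theorem 4.5

We need three lemmas, proved in Appendix B. They use the notation (3.1).

**Lemma 5.1** (Hardness of a Distributed Linear System). Let $0<\delta\le\xi^2/2$. Suppose a randomized algorithm makes $T$ adaptive calls, each multiplying one $W_i$ by $k$ vectors, and outputs $y\in\mathbb R^p$. If $p\ge(nk(T+1)/\delta)^C$, then with probability at least $0.9$ both of the following hold:

$$\|W\|_2,\ \max_i\|W_i\|_2\le2+\delta,\qquad |u^\top x-\theta|\le\delta,\qquad \big|\|x\|^2-\alpha\big|\le\delta, \tag{5.1}$$

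$$\|y-x\|^2\ge\alpha\,\theta^{4+4T/n}-\delta. \tag{5.2}$$

**Lemma 5.2** (Restricted Curvature). There are absolute constants $c_1,C_1$ such that the following holds with $\rho_0=c_1\xi^2$ and $K=C_1\sqrt r$. On the event (5.1), the losses (3.2) satisfy

$$\frac{\xi^2}{8}\|X-Y\|_F^2\le D_{\mathcal L_i}(X,Y)\le\frac{3+3K}{2}\|X-Y\|_F^2$$

for all $X,Y$ of rank at most $3r$.

**Lemma 5.3** (Location of the Solution). Let $\delta=\epsilon\xi^2/100$ and $\rho\le\rho_0$. On the event (5.1), there is a rank-$r$ matrix $X^*$ with $\nabla\mathcal L_N(X^*)=0$, $\|X^*-X^0\|_F\le\rho$, and

$$\|X^*-\bar X\|_F\le\epsilon\rho,\qquad\text{where }\ \bar X=\begin{bmatrix}I_r&\tau e_1x^\top\\ \tau xe_1^\top&\tau^2xx^\top\end{bmatrix}.$$

*Proof of Theorem 4.5.* By scaling we may take $\sigma=1$ and choose $\mu$ freely. For a large absolute constant $C_2$, set

$$\xi^2=\frac{C_2}{\bar Q},\qquad \mu=\frac{\xi^2}{180},\qquad \delta=\frac{\epsilon\xi^2}{100},\qquad T=\Big\lfloor\frac{n\log(1/\epsilon)}{8\xi}\Big\rfloor.$$

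The hypothesis on $\bar Q$ gives $\xi\le1/4$. The hypothesis on $d$ lets us apply Lemma 5.1 with $k=2r$. Moreover,

$$L=Q\mu\ge\frac{C_2\sqrt r}{180},\qquad H\mu\ge\frac{C_2\sqrt n}{180},\qquad \rho\le\frac{\xi^2}{C_2}. \tag{5.3}$$

*The instance is admissible.* On (5.1), Lemmas 5.2 and 5.3 together with (5.3) give Conditions 4.1–4.3, with $\epsilon_N=0$ and $\kappa\le2$. Also,

$$\nabla\mathcal L_i(X^*)=\nabla\mathcal L_i(X^*)-\nabla\mathcal L_N(X^*)=\operatorname{diag}(0,\,W-\sqrt nW_i).$$

This matrix has spectral norm at most $6\sqrt n\le H\mu$, which gives Condition 4.4.

*Width-$r$ calls can be simulated.* If $X$ has rank at most $r$, then either $\chi(X)=0$, or $X_{11}$ is invertible and $S(X)=0$. Let $U_2,V_2$ be the last $p$ rows of $U,V\in\mathbb R^{d\times r}$, and let $X=UV^\top$. Identically in $(U,V)$,

$$\mathcal L_i(UV^\top)=\phi(X)+\psi(X)-\tfrac12\chi(X)\|X_{22}\|_F^2-\sqrt n\,\langle W_i,U_2V_2^\top\rangle.$$

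Only the last term is random. Its value and gradient are determined by $W_iU_2$ and $W_iV_2$, which is one call in Lemma 5.1.

*Recovery solves the linear system.* Suppose an algorithm achieves (4.1) with $T$ calls. Run it through the simulation and return $y=\widehat X_{21}e_1/\tau$. With probability at least $0.9\cdot\frac23$, the event (5.1) holds and the algorithm succeeds. In that case,

$$\|y-x\|\le2\epsilon\rho/\tau<5\epsilon\sqrt\alpha. \tag{5.4}$$

On the other hand, $\theta^{4T/n}\ge e^{-8\xi T/n}\ge\epsilon$ and $\theta^4>0.3$. So (5.2) gives $\|y-x\|\ge\frac12\sqrt{\epsilon\alpha}$ with probability at least $0.9$. The two events are disjoint for $\epsilon\le10^{-3}$, which is a contradiction. $\square$

### 5.2 Proof of Theorem 4.6

Normalize $\mu=\sigma=1$ as in Section 3.3. Suppose the corrections satisfy

$$\Big\|\frac1n\sum_iG_i\Big\|_2\le\beta,\qquad \frac1n\sum_i\|\nabla\mathcal L_i(X^*)-G_i\|_2^2\le\zeta^2,$$

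and that each $\nabla h_i$ costs at most $q$ calls. The next two lemmas are proved in Appendix B.

**Lemma 5.4** (Local Curvature and Smoothness). The map $\Phi$ is $2$-Lipschitz on $\mathbb B$. For all $w,w'\in\mathbb B$,

$$D_f(w,w')\ge\tfrac14\|w-w'\|^2,\qquad \|\nabla f(w)-\nabla f(w')\|^2\le CQ\,D_f(w,w'),$$

$$\frac1n\sum_i\|\nabla h_i(w)-\nabla h_i(w')\|^2\le CQ\,D_f(w,w')+C\zeta^2\|w-w'\|^2.$$

In particular, $f$ is $\frac12$-strongly convex and $CQ$-smooth on $\mathbb B$. Let $\bar w$ be its minimizer there.

**Lemma 5.5** (Cost of Algorithm 1). Let $\lambda\ge C(1+\beta)$. With suitable parameters, Algorithm 1 satisfies $\|w^{T_0}-\bar w\|\le\epsilon\rho/2$ with probability at least $0.9$. Its number of calls, up to polylogarithmic factors in $Q\lambda/\epsilon$, is

$$\sqrt\lambda\,\Big[n+q\Big(1+\frac Q\lambda+\frac{\zeta^2}{\lambda^2}\Big)\Big].$$

*Proof of Theorem 4.6.* Since $X^*\in\Phi(\mathbb B)$, we have $\mathcal L_N(\Phi(\bar w))\le\mathcal L_N(X^*)$. The matrix $\Delta=\Phi(\bar w)-X^*$ has rank at most $2r$, so Condition 4.1 gives

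$$\tfrac12\|\Delta\|_F^2\le-\langle\nabla\mathcal L_N(X^*),\Delta\rangle\le\sqrt{2r}\,\epsilon_N\|\Delta\|_F.$$

Hence $\Phi(w)$ satisfies (4.1) for every $w\in\mathbb B$ within $\epsilon\rho/2$ of $\bar w$.

*Part 1.* By Lemmas 5.4 and C.4(a), $O(\sqrt Q)$ full gradients halve the distance to $\bar w$. Restart $O(\log(1/\epsilon))$ times.

*Part 2.* Take $G_i=0$, so that $q=1$, $\beta=0$ and $\zeta=H$. Apply Lemma 5.5 with $\lambda=C(1+Q/n+H/\sqrt n)$.

*Part 3.* Obtain $X^-$ from $X^0$ by deleting its smallest singular value. Then $\|X^--X^*\|_F\le2$. Since $X^-$ has rank $r-1$, a width-$r$ call at $X^-$ has a spare column. One call therefore multiplies $G_i^-=\nabla\mathcal L_i(X^-)$, or its transpose, by a vector.

Let $G^-=\nabla\mathcal L_N(X^-)$. Lemma C.2 and $\epsilon_N\le1$ give

$$\|G_i^--\nabla\mathcal L_i(X^*)\|_2\le2Q,\qquad \|G^-\|_2\le3Q,\qquad \sigma_{r+1}(G^-)\le2Q/\sqrt r+1.$$

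By Lemma C.5, $O(nr\log d)$ calls produce an explicit matrix $\widehat G$ with $\|\widehat G\|_2\le3Q$. With probability $0.99$, it satisfies $\|G^--\widehat G\|_2\le4Q/\sqrt r+2$.

Take $G_i=G_i^--\widehat G$. Then $q=2r+1$, $\beta=4Q/\sqrt r+2$ and $\zeta=5Q$. With $\lambda=C(1+\beta)$, Lemma 5.5 uses $\widetilde O\big((1+\sqrt Q/r^{1/4})(n+r^2)\big)$ further calls.

*Part 4.* Take $G_i=\nabla\mathcal L_i(X^0)$. Lemma C.2 and Condition 4.3 allow $\beta=\zeta=1$. With $j$ spare columns, $q=1+2\lceil r/j\rceil$. Apply Lemma 5.5 with $\lambda=C(1+qQ/n)$. $\square$

## 6 Conclusions

In the generic framework of WZG and at fixed rank, no use of exact-rank chain-rule gradients improves on accelerated full-gradient descent in the worst case. Mixed products of the kind in their estimator restore the convex rate, and one extra column provides them.

Two questions remain open. Our lower bound needs polynomially large dimension, and we do not know the smallest dimension in which it holds. Our upper bounds need initial error $O(\sigma/Q)$, whereas the radius in WZG scales as $Q^{-1/2}$. The lower bound applies in that larger neighborhood, but we have not matched it there.

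## A Proof for Matrix Sensing

*Proof of Theorem 4.10.* Keep the parameters of Section 5.1, with $r=1$. Define

$$M_i=\begin{bmatrix}z-\tau^2\theta&\tau u^\top\\ \tau u&\sqrt nW_i\end{bmatrix},\qquad M=\frac1n\sum_iM_i.$$

Let $\lambda_1>0$ be the largest eigenvalue of $M$, with unit eigenvector $v$. Set

$$\mathcal E(X)=\|X\|_F^2+\frac{(\operatorname{tr}MX)^2-\operatorname{tr}(MXMX)}{\lambda_1^2},\qquad \mathcal L_i(X)=\frac12\mathcal E(X)-\frac1z\langle M_i,X\rangle.$$

The fraction vanishes when $X$ has rank at most one. So a width-one call is again simulated by two products with $W_i$. From now on assume (5.1).

*Curvature.* We have $\|M-\operatorname{diag}(z,W)\|_2\le2\tau\le\xi^2/8$. Hence $2+7\xi^2/8\le\lambda_1\le3$, and every other eigenvalue satisfies

$$|\lambda_j|\le2+5\xi^2/8\le(1-\gamma)\lambda_1,\qquad \gamma=\xi^2/12.$$

Let $X'=X-(v^\top Xv)vv^\top$ and $t=\operatorname{tr}(MX)/\lambda_1$. If $x_{jl}$ are the entries of $X$ in an eigenbasis of $M$, then

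$$\operatorname{tr}(MXMX)=\sum_{j,l}\lambda_j\lambda_lx_{jl}x_{lj}\le\sum_{j,l}|\lambda_j\lambda_l|\,x_{jl}^2.$$

It follows that $\mathcal E(X)\ge t^2+\gamma\|X'\|_F^2$. Thus $\mathcal E$ is positive definite, and the losses have the stated least-squares form.

If $X$ has rank at most $6$, then $|v^\top Xv-t|\le\|X'\|_*\le\sqrt7\|X'\|_F$. Therefore $\|X\|_F^2\le2t^2+15\|X'\|_F^2$, and

$$\frac{\xi^2}{180}\|X\|_F^2\le\mathcal E(X)\le8\|X\|_F^2.$$

With (5.3), this gives Conditions 4.1 and 4.2.

*The solution.* The gradient of $\frac12\mathcal E$ is $X+\lambda_1^{-2}[\operatorname{tr}(MX)M-MX^\top M]$, which equals $M/\lambda_1$ at $X=vv^\top$. Hence $X^*=(\lambda_1/z)vv^\top$ satisfies $\nabla\mathcal L_N(X^*)=0$. Also $\|\nabla\mathcal L_i(X^*)\|_2=\|M-M_i\|_2/z\le6\sqrt n$, which gives Condition 4.4.

For $\bar v=(1,\tau x)$ we have $(M-zI)\bar v=(\tau^2(u^\top x-\theta),0)$, of norm at most $\tau^2\delta$. Every eigenvalue other than $\lambda_1$ is at distance at least $\xi^2/4$ from $z$. Consequently,

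$$|\lambda_1-z|\le\tau^2\delta,\qquad \sin\angle(v,\bar v)\le4\tau^2\delta/\xi^2.$$

Moreover $\bar v\bar v^\top=\bar X$, and $\|\bar v\|^2$ is within $\tau^2\delta$ of $1+\rho^2/4$. Thus

$$\big\|X^*-\bar X/(1+\rho^2/4)\big\|_F\le8\tau^2\delta/\xi^2\le\epsilon\rho.$$

Since $\|\bar X-X^0\|_F\le3\rho/4$ (see Appendix B.3), Condition 4.3 follows. A successful output yields $y=(1+\rho^2/4)\widehat X_{21}/\tau$ with $\|y-x\|<5\epsilon\sqrt\alpha$. This gives the same contradiction as (5.4). $\square$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.1

Let $\Lambda=nk(T+1)/\delta$. Write $a\approx b$ if $|a-b|\le\Lambda^Cp^{-c}$ outside an event of probability at most $\Lambda^Cp^{-c}$. All constants below are uniform in the indices. We may therefore add $\Lambda^{O(1)}$ such relations, and multiply them by quantities of size $\Lambda^{O(1)}$.

**Step 1: the resolvent.** Let $R=(zI-W)^{-1}$. By Lemma C.3, the norm bounds in (5.1) fail with probability at most $\Lambda^Cp^{-c}$. When they hold, $\|R\|_2\le1/\delta$.

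The semicircle integrals of $(z-t)^{-1}$ and $(z-t)^{-2}$ are $\theta$ and $\alpha$. Lemma C.3 thus gives $p^{-1}\operatorname{tr}R\approx\theta$ and $p^{-1}\operatorname{tr}R^2\approx\alpha$. By rotation invariance and Chebyshev's inequality, $u^\top R^ju\approx p^{-1}\operatorname{tr}R^j$ for $j=1,2$. Hence $u^\top x\approx\theta$ and $\|x\|^2\approx\alpha$.

**Step 2: conditioning.** Fix the algorithm's random seed. By orthogonalizing and padding its queries, we may assume that all vectors sent to the same $W_i$ are orthonormal. List the vectors as $v_1,\dots,v_{kT}$, with $v_s$ sent to $W_{i(s)}$. Let $\mathcal F_s$ be generated by the first $s$ products. Every vector in call $t$ is $\mathcal F_{k(t-1)}$-measurable.

Let $\Pi_{i,s}$ project onto the orthogonal complement of the vectors sent to $W_i$ among the first $s$. Given $\mathcal F_s$, the matrices $\Pi_{i,s}W_i\Pi_{i,s}$ are distributed as the same compressions of fresh independent GOE matrices. The rest of each $W_i$ is known. This follows by induction, because a row of a GOE matrix is independent of the complementary minor in any fixed orthonormal basis.

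Define

$$g_s=\Pi_{i(s),s}W_{i(s)}v_s,\qquad \mathcal K_s=\operatorname{span}\{u,v_1,g_1,\dots,v_s,g_s\},$$

and let $P_s$ project onto $\mathcal K_s$. Given $\mathcal F_{s-1}$, the vector $g_s$ has law $N(0,\Pi_{i(s),s}/p)$.

The space $\mathcal K_s$ contains $u$ and all queries and answers so far. Conjugating every $W_i$ by an orthogonal matrix $O$ that fixes $\mathcal K_s$ pointwise preserves the conditional law, and sends $x$ to $Ox$. So $(I-P_s)x$ has a conditionally uniform direction in $\mathcal K_s^\perp$. For every $\mathcal F_s$-measurable unit vector $v$, it follows that

$$\langle v,x\rangle\approx\langle v,P_sx\rangle. \tag{B.1}$$

**Step 3: the gain from one product.** We claim that

$$\langle g_s,x\rangle\approx\frac{\theta}{\sqrt n}\langle v_s,x\rangle. \tag{B.2}$$

Drop the index $s$, and let $W'=W-n^{-1/2}(gv^\top+vg^\top)$. Given $\mathcal F_{s-1}$, this matrix is independent of $g$. Since $W'=\mathbb E[W\mid\mathcal F_{s-1},W']$, Jensen's inequality and Lemma C.3 give $\mathbb E(\|W'\|_2-2)_+\le Cp^{-1/2}$. We may thus assume that $R'=(zI-W')^{-1}$ has norm at most $1/\delta$.

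The equation $(zI-W)x=u$ gives

$$\langle g,x\rangle=g^\top R'u+n^{-1/2}\big(g^\top R'g\,\langle v,x\rangle+g^\top R'v\,\langle g,x\rangle\big).$$

Condition on $\mathcal F_{s-1}$ and $W'$. Chebyshev's inequality gives $g^\top R'u\approx0$, $g^\top R'v\approx0$ and $g^\top R'g\approx p^{-1}\operatorname{tr}R'$. Finally, $R-R'$ has rank at most two, so $p^{-1}\operatorname{tr}R'\approx\theta$. This proves (B.2).

**Step 4: a delayed recursion.** Let $a_t=\|P_{kt}x\|^2$ for $t\ge0$, and let $a_t=0$ for $t<0$. This sequence is nondecreasing.

By (B.1), adjoining $v_s$ to $\mathcal K_{s-1}$ increases the squared projection of $x$ by $\approx0$. The vector $g_s$ has norm $\approx1$, and its projection onto $\mathcal K_{s-1}+\operatorname{span}(v_s)$ has norm $\approx0$. Adjoining $g_s$ therefore increases the squared projection by $\approx\langle g_s,x\rangle^2$. With (B.2),

$$a_t\approx\theta^2+\frac{\theta^2}{n}\sum_{i=1}^n\ \sum_{s\le kt,\ i(s)=i}\langle v_s,x\rangle^2.$$

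Suppose $W_i$ is used in the first $t$ calls, and let $t_i$ be the last such call. All vectors in its inner sum are orthonormal and were chosen before that call was answered. Apply (B.1), with a union bound over the possible values of $t_i$. Bessel's inequality then bounds the inner sum by $a_{t_i-1}$, up to an error $\approx0$.

The times $t_i$ are distinct. Hence, outside an event of probability $\Lambda^Cp^{-c}$, and with $\delta'=\Lambda^Cp^{-c}$,

$$a_t\le\theta^2+\frac{\theta^2}{n}\sum_{j=1}^na_{t-j}+\delta'\qquad(0\le t\le T).$$

Put $b_t=\alpha-a_t+\delta'/(1-\theta^2)$. Since $\alpha=\theta^2+\theta^2\alpha$, we obtain $b_t\ge\frac{\theta^2}{n}\sum_{j=1}^nb_{t-j}$.

We claim that $b_t\ge\alpha\theta^{4+4t/n}$ for $-n\le t\le T$. This is clear for $t<0$. For $t\ge0$, induction and the arithmetic-geometric mean inequality give

$$b_t\ge\alpha\theta^{4+4t/n}\cdot\theta^{2-2(n+1)/n}\ge\alpha\theta^{4+4t/n}.$$

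The output $y$ is $\mathcal F_{kT}$-measurable. By (B.1),

$$\|y-x\|^2\ge\operatorname{dist}\big(x,\ \mathcal K_{kT}+\operatorname{span}(y)\big)^2\approx\alpha-a_T.$$

Taking $p$ at least a large enough absolute power of $\Lambda$ proves (5.1) and (5.2). $\square$

### B.2 Proof of Lemma 5.2

The components differ by linear functions, so it suffices to treat $\mathcal L_N$.

*Near $X^0$.* When $\|X-X^0\|_F\le1/4$,

$$\mathcal L_N-\psi=\tfrac12\|X_{11}-I\|_F^2+\tfrac z2\big(\|X_{12}\|_F^2+\|X_{21}\|_F^2\big)+\tfrac12\|S\|_F^2-\langle W,\Gamma\rangle-\langle J,X\rangle. \tag{B.3}$$

Since $z-\|W\|_2\ge\xi^2/2$, its second derivative at $X^0$ in direction $\Delta$ satisfies

$$\|\Delta_{11}\|_F^2+\|\Delta_{22}\|_F^2+z\big(\|\Delta_{12}\|_F^2+\|\Delta_{21}\|_F^2\big)-2\langle W,\Delta_{21}\Delta_{12}\rangle\ge\frac{\xi^2}{2}\|\Delta\|_F^2.$$

By Lemma C.1 and $\|W\|_2\le3$, the third derivative of (B.3) is bounded by an absolute constant. Choose $c_1\le1$ small enough. Then the Hessian of (B.3) is at least $\xi^2/4$ in every direction on the ball of radius $2\rho_0$ around $X^0$.

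*The cutoff term.* Let $Z$ and $\Delta$ have rank at most $6r$. Then $|\langle W,Z_{22}\rangle|\le3\sqrt{6r}\|Z_{22}\|_F$, and the same holds for $\Delta$. On the support of $\chi$ we have $\|Z_{22}\|_F\le1/2$. By Lemma C.1, all other factors in $\omega$ and their first two derivatives are bounded there by absolute constants. For large $C_1$, the product rule gives

$$|\nabla^2\omega(Z)[\Delta,\Delta]|\le K\|\Delta\|_F^2.$$

*The penalty.* The function $\psi$ is continuously differentiable and vanishes within distance $\rho_0$ of $X^0$. At distance $s>\rho_0$, its Hessian has eigenvalues $2K$ and $2K(1-\rho_0/s)$. These lie in $[0,2K]$, and they are at least $K$ when $s\ge2\rho_0$.

Now let $X,Y$ have rank at most $3r$. Both $\Delta=X-Y$ and $Y+t\Delta$ have rank at most $6r$. The Hessian of $\phi$ has eigenvalues in $[1,3]$. Inside the ball of radius $2\rho_0$ we use (B.3), and outside it the penalty dominates the cutoff term.

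Except at two values of $t$ at most, the second derivative of $t\mapsto\mathcal L_N(Y+t\Delta)$ therefore lies between $\frac{\xi^2}{4}\|\Delta\|_F^2$ and $(3+3K)\|\Delta\|_F^2$. Integrating twice completes the proof. $\square$

### B.3 Proof of Lemma 5.3

By (5.1), $\tau^2\|x\|^2\le(1+\delta)\rho^2/4$. Hence $\|\bar X-X^0\|_F\le3\rho/4$. On the ball of radius $\rho_0$, the penalty vanishes and $\mathcal L_N$ is given by (B.3).

We have $S(\bar X)=0$ and $(zI-W)x=u$. So the $12$, $21$ and $22$ blocks of $\nabla\mathcal L_N(\bar X)$ vanish. The remaining block is

$$\tau^2\big(x^\top Wx-z\alpha+\theta\big)e_1e_1^\top.$$

Since $x^\top Wx=z\|x\|^2-u^\top x$, this block has norm at most $4\tau^2\delta$.

Let $X^*$ minimize $\mathcal L_N$ over the closed ball of radius $\rho_0$. By Appendix B.2, $\mathcal L_N$ is $\xi^2/4$-strongly convex there. Therefore

$$\|X^*-\bar X\|_F\le16\tau^2\delta/\xi^2\le\epsilon\rho.$$

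It follows that $\|X^*-X^0\|_F<\rho$. So $X^*$ is an interior point, and $\nabla\mathcal L_N(X^*)=0$. The $22$ block of this equation reads $S(X^*)=0$, so $X^*$ has rank $r$. $\square$

### B.4 Proof of Lemma 5.4

For small $c_0$, Lemma C.1 shows that $\|\Phi'(w)\|\le2$ on $\mathbb B$. It also gives, for every matrix $G$,

$$\|(\Phi'(w)-\Phi'(w'))^*G\|\le C\|G\|_2\|w-w'\|. \tag{B.4}$$

Write $X=\Phi(w)$ and $X'=\Phi(w')$. Then $\|X-X'\|_F\ge\|w-w'\|$ and $\|X'-X^*\|_F\le4\rho$. By Lemma C.2,

$$\|\nabla\mathcal L_i(X')-\nabla\mathcal L_i(X^*)\|_2\le4c_0,\qquad \|\nabla\mathcal L_N(X')\|_2\le5c_0. \tag{B.5}$$

The chain rule gives

$$D_f(w,w')=D_{\mathcal L_N}(X,X')+\big\langle\nabla\mathcal L_N(X'),\ X-X'-\Phi'(w')[w-w']\big\rangle.$$

By (B.4) and (B.5), the last term has modulus at most $\frac14\|w-w'\|^2$ when $c_0$ is small. Therefore

$$D_f(w,w')\ge\tfrac12D_{\mathcal L_N}(X,X')\ge\tfrac14\|w-w'\|^2. \tag{B.6}$$

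Next,

$$\nabla h_i(w)-\nabla h_i(w')=\Phi'(w)^*\big[\nabla\mathcal L_i(X)-\nabla\mathcal L_i(X')\big]+(\Phi'(w)-\Phi'(w'))^*\big[\nabla\mathcal L_i(X')-G_i\big].$$

Every matrix in the range of $\Phi'(w)$ has rank at most $2r$. By Lemma C.2, the first term has squared norm at most $8Q\,D_{\mathcal L_i}(X,X')$. By (B.4) and (B.5), the second has mean squared norm at most $C(1+\zeta^2)\|w-w'\|^2$. Averaging over $i$ and using (B.6) proves the bound for the $h_i$. The same computation, with $\mathcal L_N$ and no correction, proves the bound for $f$. $\square$

### B.5 Proof of Lemma 5.5

*Inner loop.* Fix $y$. Let $F(w)=f(w)+\frac\lambda2\|w-y\|^2$, with minimizer $w_y$ on $\mathbb B$. Put

$$\mathcal D(w)=D_F(w,w_y)=D_f(w,w_y)+\tfrac\lambda2\|w-w_y\|^2.$$

Let $g$ be the bracketed direction in Algorithm 1 at $v_t$, minus $\nabla F(w_y)$. Then

$$g=[\nabla h_i(v_t)-\nabla h_i(w_y)]-[\nabla h_i(\widetilde w)-\nabla h_i(w_y)]+[\nabla f(\widetilde w)-\nabla f(w_y)]+\lambda(v_t-w_y).$$

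Set $B=Q+\lambda+\zeta^2/\lambda$. Lemma 5.4 gives $\mathbb E_i\|g\|^2\le CB\,(\mathcal D(v_t)+\mathcal D(\widetilde w))$.

By (B.4), $\mathbb E_ig$ is within $C\beta\|v_t-\widetilde w\|$ of $\nabla F(v_t)-\nabla F(w_y)$. Convexity of $F$ then gives

$$\langle\mathbb E_ig,\ v_t-w_y\rangle\ge\mathcal D(v_t)-\frac{C\beta}{\lambda}\big(\mathcal D(v_t)+\mathcal D(\widetilde w)\big).$$

We have $w_y=\mathcal P_{\mathbb B}(w_y-\eta\nabla F(w_y))$, and the projection is nonexpansive. With $\eta=c/B$ and $\lambda\ge C\beta$, it follows that

$$\mathbb E_i\|v_{t+1}-w_y\|^2\le\|v_t-w_y\|^2-\eta\mathcal D(v_t)+\tfrac\eta4\mathcal D(\widetilde w).$$

Sum over $t<m=\lceil8/(\eta\lambda)\rceil$, and use $\|v_0-w_y\|^2\le2\mathcal D(\widetilde w)/\lambda$. This shows that each epoch at least halves $\mathbb E\mathcal D(\widetilde w)$. An epoch costs $n+2qm$ calls, where $m=O(1+Q/\lambda+\zeta^2/\lambda^2)$. Initially $\mathcal D(w^0)\le C(Q+\lambda)\rho^2$.

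*Outer loop.* The Moreau envelope $\varphi(y)=\min_{\mathbb B}F$ is $\lambda$-smooth and has minimizer $\bar w$. It is strongly convex with parameter $\lambda/(2\lambda+1)\ge1/3$, and $w_y=y-\nabla\varphi(y)/\lambda$. The outer loop is therefore the method of Lemma C.4(b), with gradient errors $\lambda\|w^l-w_{y^{l-1}}\|$.

Take $T_0=\lceil C\sqrt\lambda\log(\lambda/\epsilon)\rceil$ and $T_1=\lceil C\log(Q\lambda T_0/\epsilon)\rceil$. By Markov's inequality and a union bound, all these errors are at most $c\epsilon\rho/T_0$ with probability $0.9$. Since $\varphi(w^0)-\varphi(\bar w)\le\lambda\rho^2/2$, Lemma C.4(b) and strong convexity give $\|w^{T_0}-\bar w\|\le\epsilon\rho/2$. $\square$

## C Auxiliary Lemmas

**Lemma C.1.** Suppose $\|X_{11}^{-1}\|_2\le2$ and $\|X_{12}\|_F,\|X_{21}\|_F\le s\le1$. Then $\Gamma$ and its first three derivatives at $X$ are bounded by $C$, with directions measured in Frobenius norm and values in nuclear norm. The first derivative is bounded by $Cs$.

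*Proof.* Each derivative is a sum of boundedly many products $AGB$. Here $A$ is a $21$ block and $B$ is a $12$ block, either of $X$ or of a direction. The factor $G$ is a product of copies of $X_{11}^{-1}$ and $11$ blocks of directions. Now use $\|AGB\|_*\le\|A\|_F\|G\|_2\|B\|_F$. Every term of the first derivative contains $X_{12}$ or $X_{21}$. $\square$

The next lemma is a form of the projected Lipschitz gradient property of WZG. Let $\|G\|_{(2r)}$ be the Euclidean norm of the $2r$ largest singular values of $G$.

**Lemma C.2.** Let $g$ satisfy the inequalities of Condition 4.2, and let $X,Y$ have rank at most $r$. Then

$$\|\nabla g(X)-\nabla g(Y)\|_{(2r)}^2\le2L\,D_g(X,Y)\le L^2\|X-Y\|_F^2.$$

*Proof.* For $Z$ of rank at most $2r$ with $\|Z\|_F=1$,

$$0\le D_g(X-tZ,Y)\le D_g(X,Y)-t\langle\nabla g(X)-\nabla g(Y),Z\rangle+Lt^2/2.$$

Optimize over $t$ and $Z$. $\square$

The remaining lemmas are known results.

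**Lemma C.3** (Davidson and Szarek, 2001; Götze and Tikhomirov, 2003). A $p\times p$ GOE matrix satisfies $\mathbb P(\|W\|_2\ge2+t)\le2e^{-pt^2/4}$ for $t>0$. The expected Kolmogorov distance between its empirical spectral distribution and the semicircle law on $[-2,2]$ is at most $Cp^{-c}$.

**Lemma C.4.**

(a) (Nesterov, 2005.) Let $f$ be convex and $\ell$-smooth on a closed ball, with minimizer $\bar w$ there. From any $w^0$ in the ball, an accelerated method finds a point of the ball with objective gap at most $C\ell\|w^0-\bar w\|^2/k^2$. It uses $k$ gradients, all evaluated in the ball.

(b) (Schmidt et al., 2011, Proposition 4.) Let $\varphi$ be $\lambda$-smooth and $\nu$-strongly convex. Run accelerated gradient descent with step $1/\lambda$, momentum $\frac{\sqrt{\lambda/\nu}-1}{\sqrt{\lambda/\nu}+1}$, and gradient errors of norm at most $e$. Then

$$\sqrt{\varphi(w^k)-\min\varphi}\le\big(1-\sqrt{\nu/\lambda}\big)^{k/2}\sqrt{2(\varphi(w^0)-\min\varphi)}+ke\sqrt{2/\nu}.$$

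**Lemma C.5** (Musco and Musco, 2015, Theorem 1). For $G\in\mathbb R^{d\times d}$, randomized simultaneous iteration uses $O(r\log d)$ products of $G$ or $G^\top$ with vectors. It yields an orthonormal $Z\in\mathbb R^{d\times r}$ and $\widehat G=ZZ^\top G$ such that $\|G-\widehat G\|_2\le2\sigma_{r+1}(G)$ with probability at least $0.99$.
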